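# Every Bounded Reinforcement-Learning Objective is Learnable from Õ(S²A/ε²) Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Littman and Carbin proved that uniformly continuous objectives are PAC-learnable, by a reduction whose size is exponential in the objective's modulus of continuity. Their result leaves open what a general objective really costs, and whether that cost lies in the number of episodes or in their length.

This work shows that one bound on the number of episodes serves all objectives. With $S$ states and $A$ actions, $O(S^2A\epsilon^{-2}\log^3\frac{SA}{\epsilon\delta})$ episodes of length $H$ suffice to estimate the law of length-$H$ paths within total variation $\epsilon$, under all history-dependent policies at once. The bound has no dependence on $H$, not even a logarithmic one, and it holds for $H=\infty$. Hence every continuous objective is learnable from this many finite episodes, and every bounded measurable objective from this many infinite ones.

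We prove a matching lower bound for a single objective known in advance. It follows that general objectives of horizon $H$ have minimax sample complexity $\tilde\Theta(HS^2A/\epsilon^2)$ once $H\ge2(S+\log_2A)$.

## 1 Introduction

An objective assigns a score in $[0,1]$ to each infinite path of states and actions. An agent that learns to maximize the expected score spends two resources: it resets the environment some number of times, and it acts for some time after each reset. We call the interaction between two resets an *episode*.

**Learnability of General Objectives.** Yang, Littman and Carbin (2023) showed that uniformly continuous objectives are PAC-learnable. They truncate the objective at a horizon $H$ and run a reward learner on about $(SA)^H$ histories, leaving efficiency aside. Model-based analyses of path-dependent scores, such as that of Chatterji et al. (2021), are polynomial in $H$.

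Without continuity there may be no horizon at all. Infinite-horizon linear temporal logic (LTL) objectives are not PAC-learnable (Yang, Littman and Carbin 2022; Alur et al. 2021). Nor do finitely many transitions give a model that is accurate for all LTL properties (Bazille et al. 2020).

**The Horizon for Classic Rewards.** Jiang and Agarwal (2018) asked whether long horizons force many episodes when the objective is a sum of Markovian rewards with total at most one.

- Wang et al. (2020) and Zhang, Ji and Du (2021) reduced the dependence to $\mathrm{polylog}(H)$. Zhang, Du and Ji (2020) handled all such rewards at once with $\tilde O(S^2A/\epsilon^2)\cdot\mathrm{polylog}(H)$ episodes.
- Li, Wang and Yang (2021) removed $H$ entirely, using $(SA)^{O(S)}/\epsilon^5$ episodes. Their analysis compares the probabilities of whole paths, so their guarantee is the closest in kind to ours.
- Zhang, Ji and Du (2022) obtained $\tilde O(S^9A^3/\epsilon^2)$ episodes. Zhou et al. (2026) obtained horizon-independent regret with the optimal leading term.

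The polynomial bounds concern Markovian rewards. Encoding a general objective as such a reward puts the history into the state, which brings back the exponential dependence on $H$. This leads to our question: *How many episodes does a general objective require?*

**Our Approach.** We learn the law of paths itself. Poorly estimated transitions raise random *alarms*, and a model in which no policy is likely to raise one is accurate for every objective. After an alarm, the agent spends the rest of the episode trying to raise further alarms. We show that this pursuit is needed only $\tilde O(S^2A)$ times, whatever the horizon.

Several ingredients are borrowed. Zhang, Ji and Du (2022) split episodes into a reaching phase and a stationary collecting phase, compare nearby horizons, remove rarely seen transitions, and use the multiplicative stability of stationary policies. Count-dependent random absorption appears in Zhang, Du and Ji (2020). Ménard et al. (2021) use a $1/n$ bonus with an empirical stopping rule. The new steps are a two-sided comparison of alarm probabilities, based on a classical second-moment change of measure, and the resulting bound on the number of pursuits.

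**Contributions.**

- We estimate the path laws of all policies from $\tilde O(S^2A/\epsilon^2)$ episodes, for every finite or infinite horizon (Theorem 1).
- We show that one fixed objective already requires this many episodes, and $H$ times as many samples (Theorem 2).
- We apply the upper bound to continuous, computable and merely measurable objectives, and obtain horizon-independent regret for arbitrary sequences of objectives.

Throughout, $\tilde O$ hides logarithms of $S$, $A$, $1/\epsilon$, $1/\delta$ and the number of episodes. It never hides a function of $H$.

## 2 Reinforcement Learning and Objectives

### 2.1 Markov Processes

A Markov decision process (MDP) has finite sets $S$ of states and $A$ of actions, an initial state $s_0$, and a kernel $P$. We also write $S$ and $A$ for the sizes of these sets. For a *pair* $x=(s,a)$, the next state has law $P_x$. Policies may be randomized and history dependent. A *stationary* policy is a map from states to actions.

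A policy $\pi$ and a kernel $Q$ induce a path $x_t=(s_t,a_t)$, $t\ge0$, with law $\mathbb P^\pi_Q$ and expectation $\mathbb E^\pi_Q$. For $H\in\{1,2,\dots,\infty\}$, define
$$D_H(P,Q)=\sup_\pi\sup_E\left|\mathbb P^\pi_P(E)-\mathbb P^\pi_Q(E)\right|,$$
where $E$ ranges over events determined by the first $H$ transitions.

### 2.2 Objectives

An *objective* is a measurable map $\kappa:(S\times A)^\omega\to[0,1]$. Other bounded ranges reduce to this one by scaling. An environment-generic objective takes this form once it is composed with a labeling function.

The value of $\pi$ is $V^\pi_{P,\kappa}=\mathbb E^\pi_P\,\kappa$. The policy is *$\epsilon$-optimal* if its value is within $\epsilon$ of the supremum over all policies. The objective has *modulus of continuity* $m$ if any two paths that agree on their first $m(\epsilon)$ pairs have scores within $\epsilon$.

### 2.3 Learning Model

The learner knows $S$, $A$ and $s_0$, and may use private randomness. It can act or reset to $s_0$. Each observed transition is one *sample*.

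For $H=\infty$, the learner sees a whole infinite episode before starting the next one. This is an information-theoretic idealization, which we use only for objectives that are not continuous.

### 2.4 Established Facts

**Fact 1** (Baier and Katoen 2008, Section 10.6). In a finite MDP, one stationary policy maximizes the probability of reaching a given set from every state. For rational data it is computable in polynomial time.

**Fact 2** (Freidlin and Wentzell 2012, Chapter 6, Section 3). Suppose every state of a finite Markov chain can reach a set $W$ of absorbing states. A *forest* picks one outgoing edge at each state outside $W$, without creating a cycle. Its weight is the product of the probabilities of these edges. The probability of absorption at $z\in W$ from $s$ is the total weight of the forests in which $s$ leads to $z$, divided by the total weight of all forests.

## 3 Example: The Forecasting Objective

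This section gives an objective that will also supply the lower bound. Fix an even $k\ge2$, integers $r\ge0$ and $h\ge1$, and a bias $0<\Delta\le1/2$.

**The Environments.** There are $k$ *sites* $i\in[k]$, one of them initial, and $2k$ absorbing *outcomes* $(j,z)\in[k]\times\{\pm1\}$. At a site, the actions $+1$ and $-1$ leave the state unchanged, and `shuffle` moves to a uniformly random site. There are also $2^r$ *tests* $a\in\{0,1\}^r$. Test $a$ at site $i$ stays there with probability $1-1/h$, and moves to $(j,z)$ with probability
$$\frac{1+z\Delta v_{iaj}}{2kh}.$$
The signs $v_{iaj}\in\{\pm1\}$ are unknown.

**The Objective.** The agent must follow a protocol.

1. It shuffles $r+1$ times. The parities of the first $r$ sites drawn name a test $a$, and the last site drawn is $i$.
2. It plays $k$ actions $f_1,\dots,f_k\in\{\pm1\}$, which form its forecast.
3. It plays $a$ for $h$ steps.

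The score is $1$ if the agent followed the protocol and is then in a state $(j,f_j)$. Otherwise it is $0$.

This objective is computable and depends only on the first $r+k+h+2$ pairs. However, a reward machine that computes it must remember the whole forecast, and so has at least $2^k$ states.

## 4 The Episode Complexity of General Objectives

**Theorem 1.** Let $\epsilon,\delta\in(0,1/2]$ and $H\in\{1,2,\dots,\infty\}$. There is an algorithm that, in every MDP, uses
$$O\!\left(\frac{S^2A}{\epsilon^2}\log^3\frac{SA}{\epsilon\delta}\right)$$
episodes of length at most $H$ and returns a kernel $\hat P$ such that $D_H(P,\hat P)\le\epsilon$ with probability at least $1-\delta$. The implied constant is absolute. For finite $H$, the running time is polynomial in $S$, $A$, $H$, $1/\epsilon$ and $\log(1/\delta)$, counting a coin of rational bias as one step.

**Theorem 2.** Let $S\ge6$, $A\ge4$, $\epsilon\le1/32$ and $2(S+\log_2A)\le H<\infty$. There is a $\{0,1\}$-valued objective, determined by the first $H$ pairs, with the following property. Any algorithm that returns an $\epsilon$-optimal policy with probability at least $7/8$ in every MDP needs $\Omega(S^2A/\epsilon^2)$ episodes in the worst case, however long they are. It also needs $\Omega(HS^2A/\epsilon^2)$ samples.

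This section proves Theorem 1. Appendix C proves Theorem 2.

### 4.1 Alarms

Let $g(x,y)\in[0,1]$ be the probability that a transition from pair $x$ to state $y$ raises no alarm. Given the path, the first $h$ steps are silent with probability $G_h=\prod_{t<h}g(x_t,s_{t+1})$.

**Definition 1 (Linked Kernels).** The function $g$ *links* kernels $Q$ and $Q'$ at $x$ if
$$\sum_y\frac{g(x,y)Q_x(y)^2}{Q'_x(y)}\le1\qquad\text{and}\qquad\sum_y\frac{g(x,y)Q'_x(y)^2}{Q_x(y)}\le1.$$
Here $0/0=0$, and $c/0=\infty$ for $c>0$. It *links* the kernels if it does so at every pair.

**Lemma 1.** Suppose $g$ links $Q$ and $Q'$. For every policy $\pi$, start state, $h\le\infty$, and event $E$ determined by the first $h$ transitions:

(a) $(\mathbb E^\pi_QG_h)^2\le\mathbb E^\pi_{Q'}G_h$;

(b) $|\mathbb P^\pi_Q(E)-\mathbb P^\pi_{Q'}(E)|\le\sqrt{2(1-\mathbb E^\pi_QG_h)}$.

*Proof.* Let $h$ be finite, and drop $h$ and $\pi$ from the notation. Put $\Lambda=\prod_{t<h}Q_{x_t}(s_{t+1})/Q'_{x_t}(s_{t+1})$. Linking implies that $Q'_x(y)>0$ whenever $g(x,y)Q_x(y)>0$. The policy contributes the same factors to both laws, so
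$$\mathbb E_Q[G\mathbf 1_E]=\mathbb E_{Q'}[G\Lambda\mathbf 1_E].$$
Conditioning one step at a time gives $\mathbb E_{Q'}[G\Lambda^2]\le1$. Cauchy–Schwarz applied to $\sqrt G\cdot\sqrt G\Lambda$ now proves (a).

Since $G^2\le G$, we have $\mathbb E_{Q'}(1-G\Lambda)^2\le2-2\mathbb E_QG$. Therefore
$$\mathbb P_{Q'}(E)-\mathbb P_Q(E)\le\mathbb E_{Q'}[(1-G\Lambda)\mathbf 1_E]\le\sqrt{2(1-\mathbb E_QG)}.$$
Applying this also to the complement of $E$ proves (b).

For $h=\infty$, use $G_h\downarrow G_\infty$, and approximate $E$ by finite-horizon events under $\mathbb P_Q+\mathbb P_{Q'}$. ∎

### 4.2 The Algorithm

**Parameters.** We choose a large absolute constant $C_0$, and then a large absolute constant $C_1$. Set
$$K=\left\lceil\frac{C_1S^2A}{\epsilon^2}\log^2\frac{SA}{\epsilon\delta}\right\rceil,\quad\zeta=\frac\delta K,\quad L=\left\lceil C_0\log\frac1\zeta\right\rceil,\quad\beta=72SL,\quad\alpha=\frac{\epsilon^2}{8S}.$$
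For finite $H$, set $d=\lfloor\alpha H\rfloor$, $H_0=H-d$ and $q=1/(d+1)$. For $H=\infty$, set $H_0=\infty$ and $q=0$.

**Snapshots.** The *snapshot* of the current data records the following for each pair $x$.

- The count $n_x$ is the number of samples of $x$, rounded down to a power of two. The values $0$ and $\infty$ are kept as they are.
- The estimate $\hat P_x$ is the empirical law of the first $n_x$ samples. For $n_x=\infty$ it is the limit of the empirical laws. Where this is undefined, it is uniform.
- The alarm rate is $b_x=\min\{1,\beta/n_x\}$.
- The *rare* successors are $R_x=\{y:\hat P_x(y)<16L/n_x\}$.

Define
$$g(x,y)=(1-b_x)\,\mathbf 1[y\notin R_x].$$
Thus $g(x,\cdot)=0$ if $n_x=0$, and $g(x,\cdot)=1$ if $n_x=\infty$.

A real transition $(x,y)$ raises an alarm with probability $1-g(x,y)$. It also raises a *forced* alarm if it makes the number of samples of $x$ a power of two. So, within an episode, the snapshot changes only at alarms.

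**Two Planning Problems.** In the *quitting process*, the agent quits with probability $q$ before each step. Let $u^\sigma_Q(s)$ be the probability that this process never raises an alarm when it starts at $s$ and follows the stationary policy $\sigma$ under kernel $Q$. In this definition $g$ is held fixed and there are no forced alarms.

By Fact 1, one policy $\hat\sigma$ minimizes $u^\sigma_{\hat P}(s)$ for all $s$. Fix such a policy for each snapshot, and call the minimum $\hat u(s)$. A state is *open* if $\hat u(s)\le1/64$.

Next, let $g^\circ$ be $0$ at pairs whose state is open, and equal to $g$ elsewhere. Let $G^\circ_h$ be the corresponding product, and put
$$U_h=\max_\pi\left(1-\mathbb E^\pi_{\hat P}G^\circ_h\right).$$
This is again a maximal reachability probability.

```
Listing 1: One attempt, starting with no data

for _ in range(K):
  compute U[H0] and a policy pi that attains it
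  if U[H0] <= eps**2 / 4: return P_hat
  reset                                          # search
  follow pi for H0 steps; interrupt the search after an
    alarm, or when about to act in an open state
  if the search was interrupted:                 # pursuit
    while True:
      with probability q: break                  # quit
      if the episode has used H steps: break     # cut off
      play sigma_hat of the current snapshot for one step
return None
```

The algorithm makes up to $J=\lceil\log_2(2/\delta)\rceil$ independent attempts. It outputs the first kernel returned, or an arbitrary kernel if there is none.

The pursuit has the following purpose. A count can double about $\log H$ times, and an ordinary learner may spend an episode on each doubling. But if a pair can be revisited far more often than it has been so far, then another alarm is almost certainly attainable. A single pursuit can therefore run through all the early doublings.

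### 4.3 Escape Probabilities

Fix $x=(s,a)$ and consider the quitting process under the true kernel, ignoring alarms. Let $w_x(y)$ be the least probability, over all policies, of never playing $x$ from the start state $y$. By Fact 1, one stationary policy $\sigma_x$ with $\sigma_x(s)=a$ attains it for all $y$. The *escape probability* of $x$ is
$$\theta_x=\sum_yP_x(y)\,w_x(y).$$
Note that $w_x(s)=q\le\theta_x$. These quantities appear only in the analysis and do not depend on the data.

**Lemma 2.** (a) If $n_x<\infty$, then $u^{\sigma_x}_P(y)\le w_x(y)+\theta_x/b_x$ for all $y$, and $u^{\sigma_x}_P(s)\le\theta_x/b_x$.

(b) If $\theta_x>0$, any policy plays $x$ at most $(1+1/\alpha)/\theta_x$ times in expectation during $H$ steps.

*Proof.* (a) Let $N$ be the number of plays of $x$ in the quitting process under $\sigma_x$. Then $\Pr[N=0]=w_x(y)$, and $\Pr[N=j]\le\theta_x$ for $1\le j<\infty$. Since $b_x>0$,
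$$u^{\sigma_x}_P(y)\le\mathbb E(1-b_x)^N\le w_x(y)+\theta_x\frac{1-b_x}{b_x}.$$
Both claims follow, the second because $w_x(s)\le\theta_x$.

(b) Extend the episode to an infinite path, and let an independent clock tick with probability $q$ before each step. Call a play of $x$ *final* if $x$ is not played again before the next tick. Given the past, each play is final with probability at least $\theta_x$. The number of final plays in the first $H$ steps is at most one more than the number of ticks in those steps. The latter has mean $qH\le1/\alpha$ for finite $H$, and is zero for $H=\infty$. ∎

### 4.4 Good Snapshots

Put $\eta=1/(16S)$ and $B=18/\zeta^4$. A pair is *mature* if $n_x=\infty$ or $\theta_x\max\{1,n_x\}\ge2^{-13}$.

**Definition 2 (Good Snapshot).** A snapshot is *good* if $\hat P_x=P_x$ whenever $n_x=\infty$, and the following hold whenever $0<n_x<\infty$:

- **(G1)** $\big|\sqrt{\hat P_x(y)}-\sqrt{P_x(y)}\big|\le\max\big\{\sqrt{L/n_x},\ \eta\sqrt{P_x(y)}\big\}$ for all $y$.
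- **(G2)** If $x$ is mature, these differences are at most $\sqrt{L/n_x}$.
- **(G3)** $\theta_xn_x\le B$.

Requiring the bound in (G2) at every count would force $L$ to grow with $H$, by the law of the iterated logarithm. This is why immature pairs get the weaker condition (G1). Appendices A and B prove the next two lemmas.

**Lemma 3.** Starting with no data, run at most $1/\zeta$ episodes of length at most $H$, with any adaptively chosen policies. With probability at least $1-\zeta$, all snapshots are good.

**Lemma 4.** A good snapshot has the following properties.

(a) There are $\rho\ge1$ with $\rho^{2S}\le2$ and a kernel $P'$ with $\rho^{-1}P\le P'\le\rho P$ entrywise, such that $g$ links $P'$ and $\hat P$.

(b) The function $g$ links $P$ and $\hat P$ at every mature pair.

(c) Every pair satisfies $P_x(R_x)\le b_x$.

Together with Lemma 1, these properties let us compare very small probabilities in the true and estimated models.

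**Lemma 5.** A good snapshot has the following properties.

(a) If $n_x<\infty$, then $u^{\hat\sigma}_P(y)\le3\,(w_x(y)+\theta_x/b_x)^{1/4}$ for all $y$.

(b) If $s$ is open, then $u^{\hat\sigma}_P(s)\le1/4$.

(c) Every pair whose state is not open is mature. Consequently $g^\circ$ links $P$ and $\hat P$.

*Proof.* Fix a stationary policy $\sigma$. The quitting process is a Markov chain on $S$ together with two absorbing states, "alarm" and "no alarm". Its transition probabilities under $P$ and $P'$ agree within a factor $\rho$. Merge into "no alarm" all states that cannot reach "alarm". These states are the same under both kernels. Each forest in Fact 2 has at most $S$ edges, so $u^\sigma_P$ and $u^\sigma_{P'}$ agree within a factor $\rho^{2S}\le2$.

The quitting time is independent of the path. Condition on it, apply Lemma 1(a) to $P'$ and $\hat P$, and then apply Jensen's inequality. This shows that each of $u^\sigma_{P'}$ and $u^\sigma_{\hat P}$ is at most the square root of the other. Hence
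$$u^\sigma_P\le2\sqrt{u^\sigma_{\hat P}}\qquad\text{and}\qquad u^\sigma_{\hat P}\le\sqrt{2u^\sigma_P}.$$
Taking $\sigma=\hat\sigma$ in the first inequality and $\sigma=\sigma_x$ in the second gives
$$u^{\hat\sigma}_P\le2\sqrt{\hat u}\qquad\text{and}\qquad\hat u\le\sqrt{2u^{\sigma_x}_P}.\tag{1}$$
Part (b) is immediate, and part (a) follows from Lemma 2(a).

For (c), let $x=(s,a)$ be immature. Then $\theta_x/b_x\le\theta_x\max\{1,n_x\}<2^{-13}$. By (1) and Lemma 2(a), $\hat u(s)\le2^{-6}$, so $s$ is open. The linking claim follows from Lemma 4(b), because $g^\circ$ vanishes at open states. ∎

### 4.5 Pursuits are Few

**Lemma 6.** The number $M$ of pursuits in one attempt satisfies $\mathbb EM=O(SA\beta\log B)$.

*Proof.* Alarms divide a pursuit into *rounds*. A round *fails* if it ends by quitting or continues forever. Until a forced alarm or a cutoff, a round is exactly the quitting process of its snapshot, and neither of those events is a failure. So a round that starts at $y$ fails with conditional probability at most $u^{\hat\sigma}_P(y)$.

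Each pursuit is cut off, has infinitely many rounds, or has a failed round. We bound the possibilities in turn.

- *Cutoffs.* A pursuit starts by time $H_0$, so a cutoff requires at least $d+1$ consecutive decisions not to quit. This has probability at most $(1-q)^{d+1}\le1/e$, and contributes at most $\mathbb EM/e$.
- *Infinitely many rounds.* Alarms occur only at pairs with finite counts. So such a pursuit makes some finite count infinite, which happens at most $SA$ times.
- *Bad snapshots.* By Lemma 3, runs with a snapshot that is not good contribute at most $K\zeta\le1$.
- *Rounds started by reaching an open state.* There is at most one per pursuit. By Lemma 5(b), their failures under good snapshots contribute at most $\mathbb EM/4$.

Let $F$ count the remaining failed rounds. Each was started by an alarm, with good snapshots just before and just after that alarm. Since $1-1/e-1/4>1/3$,
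$$\mathbb EM\le3\,(SA+1+\mathbb EF).\tag{2}$$

Fix a pair $x$ and a finite index $i\ge1$. Let $n$ be $i$ rounded down to a power of two, and write $b=\min\{1,\beta/n\}$, $\theta=\theta_x$ and $w=w_x$. Condition on any history at which the $i$-th sample of $x$ is about to be taken under a good snapshot.

After this sample, $b_x=b$. By Lemma 4(c), the sample raises an alarm with probability at most
$$\lambda_i=\begin{cases}1&\text{if }i=n,\\ \min\{1,2b\}&\text{if }i>n.\end{cases}$$
The successor $y$ has law $P_x$, so $\mathbb Ew(y)=\theta$. The alarm may be correlated with $y$. Nevertheless, Hölder's inequality and $\lambda_i\ge b$ give
$$\mathbb E\left[\mathbf 1_{\rm alarm}\left(w(y)+\frac\theta b\right)^{1/4}\right]\le\lambda_i^{3/4}\left(\theta+\frac{\lambda_i\theta}b\right)^{1/4}\le\lambda_i\left(\frac{2\theta}b\right)^{1/4}.$$
Apply Lemma 5(a) to the new snapshot whenever it is good. The expected contribution of this sample to $F$ is then at most
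$$\lambda_i\min\{1,\,4(\theta/b)^{1/4}\}.$$

We now sum over $i$. The indices with $n\le\beta$ contribute at most $2\beta$ in total. For each power of two $n$,
$$\sum_{n\le i<2n}\lambda_i\le1+2\beta\le3\beta.\tag{3}$$
For $n>\beta$ we have $\theta/b\le\theta n$. Moreover, (G3) for the preceding snapshot gives $\theta n\le2B$. So the pair $x$ contributes at most
$$2\beta+3\beta\sum_{j\ge0:\ \theta2^j\le2B}\min\{1,\,4(\theta2^j)^{1/4}\}.$$
If $\theta=0$, the sum vanishes. Otherwise, the terms with $\theta2^j\le1$ are bounded by a geometric series of total $4/(1-2^{-1/4})$, however small $\theta$ is. There are $O(\log B)$ other terms. Thus $\mathbb EF=O(SA\beta\log B)$, and (2) completes the proof. ∎

### 4.6 Few Pursuits Imply Few Episodes

The last lemma shows that little is lost by reserving $d$ steps for the pursuit.

**Lemma 7.** Every snapshot satisfies $U_H\le U_{H_0}+\epsilon^2/4$.

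*Proof.* Assume $H<\infty$, and define $U_h(s)$ for each start state $s$. Then $U_0=0$ and
$$U_{h+1}(s)=\max_{x=(s,a)}\sum_y\hat P_x(y)\big(1-g^\circ(x,y)+g^\circ(x,y)U_h(y)\big).$$
This recursion is nonexpansive in the maximum norm, so $\|U_{h+1}-U_h\|_\infty$ is nonincreasing in $h$. Each $U_h(s)$ is nondecreasing and lies in $[0,1]$, so these norms sum to at most $S$. Hence the norm at index $h$ is at most $S/(h+1)$, and
$$U_H-U_{H_0}\le\frac{Sd}{H_0+1}\le2S\alpha=\frac{\epsilon^2}4.\qquad∎$$

*Proof of Theorem 1.* Suppose an attempt returns from a good snapshot. Lemmas 5(c), 1(b) and 7 give
$$D_H(P,\hat P)\le\sqrt{2U_H}\le\epsilon.$$
So an attempt returns a wrong answer with probability at most $\zeta$.

Now suppose an episode starts from a good snapshot, so that $U_{H_0}>\epsilon^2/4$. By Lemmas 5(c) and 1(a), its search is interrupted with probability at least
$$1-\mathbb E^\pi_PG^\circ_{H_0}\ge1-\sqrt{1-U_{H_0}}\ge\epsilon^2/8.$$
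The expected number of such episodes is therefore at most $8\,\mathbb EM/\epsilon^2$.

By Lemma 6, this is $O(S^2A\epsilon^{-2}\log^2(K/\delta))$, with a constant that depends only on $C_0$. Since $\log(K/\delta)=O(\log\frac{SA}{\epsilon\delta}+\log C_1)$, it is at most $K/4$ when $C_1$ is large. Markov's inequality and Lemma 3 then show that an attempt returns nothing with probability at most $1/4+\zeta\le1/2$.

The whole algorithm fails with probability at most $2^{-J}+J\zeta\le\delta$, and uses at most $JK$ episodes. For finite $H$, we may first round $\epsilon$ down to a power of two. Fact 1 and the recursion in Lemma 7 then solve both planning problems in polynomial time. ∎

## 5 Theorem Applications

### 5.1 Continuous and Computable Objectives

**Proposition 1.** An objective with modulus of continuity $m\ge1$ is PAC-learnable from $\tilde O(S^2A/\epsilon^2)$ episodes and $\tilde O(m(\epsilon/8)\,S^2A/\epsilon^2)$ samples. If the objective is computable, so is the learner.

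*Proof.* Put $H=m(\epsilon/8)$. Following Yang, Littman and Carbin (2023), let $\kappa_H$ evaluate $\kappa$ on the first $H$ pairs of the path followed by a fixed tail. Run Theorem 1 with accuracy $\epsilon/8$. When it succeeds, every policy satisfies
$$|V^\pi_{P,\kappa}-V^\pi_{\hat P,\kappa_H}|\le\epsilon/4.$$
So an $\epsilon/2$-optimal policy for $(\hat P,\kappa_H)$ is $\epsilon$-optimal for $(P,\kappa)$.

A computable objective has a computable modulus (see the same paper). Backward induction over histories, using rational approximations of $\kappa_H$, then finds the policy. ∎

The planning step may take time exponential in $H$, but it needs no further samples. By Theorem 2, both bounds are optimal up to logarithms over objectives of horizon $H\ge2(S+\log_2A)$.

Proposition 1 covers the three objectives that Yang, Littman and Carbin studied: reward machines scaled to $[0,1]$, geometric LTL, and the LTL-in-the-limit objective of Bozkurt et al. (2020). The episode bound does not depend on the formula, the automaton or the discount factors. In particular, it stays fixed as the discount factors tend to one.

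### 5.2 Measurable Objectives

**Proposition 2.** From $\tilde O(S^2A/\epsilon^2)$ infinite episodes one obtains a kernel $\hat P$ with the following property, with probability at least $1-\delta$. For all objectives at once, every $\epsilon$-optimal policy for $\hat P$ is $3\epsilon$-optimal for $P$.

*Proof.* If $D_\infty(P,\hat P)\le\epsilon$, then $|V^\pi_{P,\kappa}-V^\pi_{\hat P,\kappa}|\le\epsilon$ for all $\pi$ and $\kappa$. ∎

This covers LTL and limit-average objectives, with no assumption on mixing times or on the smallest transition probability. It is consistent with the known impossibility results, which bound the total number of samples. It shows that their obstacle is the length of the episodes alone.

### 5.3 Learning While Acting

Let $H$ be finite. Before each of $T$ episodes, an objective determined by the first $H$ transitions is announced. It may depend on the earlier episodes. The *regret* is the sum, over episodes, of the optimal value minus the value of the policy played.

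**Proposition 3.** There is an algorithm with expected regret $\tilde O(\sqrt{S^2AT})$ for every $H$ and every such sequence of objectives.

Appendix D gives the proof.

## 6 Conclusion

The worst-case number of episodes for general objectives is $\tilde\Theta(S^2A/\epsilon^2)$. Continuity is needed only to keep these episodes finite, and the modulus of continuity then enters the sample complexity linearly.

**The Price of Generality.** Classic rewards are learnable from $\tilde O(SA/\epsilon^2)$ episodes when $\epsilon$ is small enough (Zhou et al. 2026). In that regime, allowing arbitrary objectives costs a factor of $S$, up to logarithms.

**Limitations.** The result concerns finite, fully observed, time-homogeneous MDPs. Exploration takes polynomial time, but planning for an arbitrary objective need not. We have not optimized the logarithmic factors.

## Appendix A: Proof of Lemma 3

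For each pair $x$, draw in advance an independent sequence from $P_x$, and use it for the samples of $x$ with finite index. Bounds that hold for all prefixes of these sequences then hold under any adaptive sampling. The strong law of large numbers handles $n_x=\infty$.

Fix $x$ and $y$ with $p=P_x(y)>0$; the case $p=0$ is trivial. Let $\hat p_n$ be the frequency of $y$ in the first $n$ samples. Chernoff's bound and $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$ give
$$\Pr\left[|\sqrt{\hat p_n}-\sqrt p|>t\right]\le2e^{-nt^2}.\tag{4}$$

For (G1), split the powers of two $n$ into three ranges.

- If $np\le e^{-L}$, then $\hat p_n=0$ for all such $n$ simultaneously, except with probability $e^{-L}$. The error is then $\sqrt p\le\sqrt{L/n}$.
- There are $O(L)$ values with $e^{-L}<np\le L/\eta^2$. By (4), each has error above $\sqrt{L/n}$ with probability at most $2e^{-L}$.
- For $np>L/\eta^2$, use (4) with $t=\eta\sqrt p$. The failure probabilities sum to at most $\sum_{j\ge0}2e^{-2^jL}\le4e^{-L}$.

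Given (G3), condition (G2) concerns only the $O(L)$ powers of two with $2^{-13}\le\theta_xn\le B$. Apply (4) to each of them. Summing over $x$ and $y$, the failure probability so far is $O(S^2ALe^{-L})$. Since $S^2A\le1/\zeta$, this is at most $\zeta/2$ when $C_0$ is large.

For (G3), only pairs with $\theta_x>0$ matter. We have $1+1/\alpha\le9/\zeta$. So by Lemma 2(b), the total number of samples of $x$, multiplied by $\theta_x$, has mean at most $9/\zeta^2$. It exceeds $B$ with probability at most $\zeta^2/2$. A union bound over the $SA\le1/\zeta$ pairs finishes the proof. ∎

## Appendix B: Proof of Lemma 4

If $n_x\in\{0,\infty\}$, take $P'_x=P_x$; all claims at $x$ are then immediate. Otherwise write $n=n_x$, $p=P_x$, $\hat p=\hat P_x$ and $R=R_x$. Square roots of vectors are taken entrywise. Say that a law $\nu$ *fits* if
$$\|\sqrt\nu-\sqrt{\hat p}\|_2^2\le\frac{4SL}n\qquad\text{and}\qquad\frac{\hat p(y)}4\le\nu(y)\le4\hat p(y)\ \text{ for }y\notin R.$$

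**Fitting Implies Linking.** We have $\hat p(R)\le16SL/n$, so the triangle inequality gives $\nu(R)\le36SL/n$. Let $\nu_1,\nu_2$ be $\nu,\hat p$ in either order. Outside $R$,
$$\frac{(\nu_1-\nu_2)^2}{\nu_2}=(\sqrt{\nu_1}-\sqrt{\nu_2})^2\left(1+\sqrt{\nu_1/\nu_2}\right)^2\le9(\sqrt{\nu_1}-\sqrt{\nu_2})^2.$$
Therefore
$$\sum_{y\notin R}\frac{\nu_1(y)^2}{\nu_2(y)}=\sum_{y\notin R}\frac{(\nu_1(y)-\nu_2(y))^2}{\nu_2(y)}+2\nu_1(R^c)-\nu_2(R^c)\le\frac{36SL}n+1+\nu_2(R)\le1+\frac\beta n.$$
Since $(1-b_x)(1+\beta/n)\le1$, the function $g$ links $\nu$ and $\hat p$ at $x$.

**Part (b).** Outside $R$ we have $\sqrt{L/n}\le\frac14\sqrt{\hat p(y)}$. So (G2) implies that $p$ fits when $x$ is mature.

**Part (a).** Let $v(y)$ be the point of $[(1-\eta)\sqrt{p(y)},(1+\eta)\sqrt{p(y)}]$ nearest to $\sqrt{\hat p(y)}$. By (G1), $|v(y)-\sqrt{\hat p(y)}|\le\sqrt{L/n}$. Also $\|v\|_2\in[1-\eta,1+\eta]$. Define $P'_x$ by $\sqrt{P'_x}=v/\|v\|_2$.

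This is the unit vector nearest to $v$, so
$$\|\sqrt{P'_x}-\sqrt{\hat p}\|_2\le2\|v-\sqrt{\hat p}\|_2\le2\sqrt{SL/n}.$$
Outside $R$, the ratio $v(y)/\sqrt{\hat p(y)}$ lies in $[3/4,5/4]$, so $\sqrt{P'_x(y)/\hat p(y)}$ lies in $[1/2,2]$. Thus $P'_x$ fits.

Finally, $P'_x$ and $p$ agree entrywise within the factor $\rho=\big(\frac{1+\eta}{1-\eta}\big)^2$, and
$$2S\ln\rho\le\frac{8S\eta}{1-\eta}\le\frac8{15}<\ln2.$$

**Part (c).** We have $p(R)\le2P'_x(R)\le\beta/n$, and also $p(R)\le1$. ∎

## Appendix C: Proof of Theorem 2

We use the forecasting objective of Section 3. Its nearly uniform transitions are of the kind that Jin et al. (2020) used in their reward-free lower bound. Here a single objective takes the place of their family of rewards.

Set $k=2\lfloor S/6\rfloor$, $r=\lfloor\log_2(A-3)\rfloor$, $h=H-r-k-2\ge H/2$ and $\Delta=16\epsilon$. Unused states are unreachable, and unused actions leave the state unchanged. Let $I$ be the set of indices $c=(i,a,j)$, so that $|I|=k^22^r=\Omega(S^2A)$. Draw $v$ uniformly from $\{\pm1\}^I$.

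**A Good Policy Predicts the Signs.** We may assume that the output policy follows the protocol. Indeed, completing the protocol in a fixed way at the first would-be violation never lowers the score.

Let $\bar f_c\in[-1,1]$ be the mean of the policy's forecast $f_j$, given $(i,a)$. The protocol plays no test before the forecast, so $\bar f$ is determined by the policy alone. With $p=1-(1-1/h)^h\ge1/2$, the policy's value is
$$\frac p2\left(1+\frac\Delta{|I|}\sum_c\bar f_cv_c\right).$$
The optimal value is $p(1+\Delta)/2$, and the gap to it is always at most $p\Delta$. So the learner's expected gap is at most $\epsilon+p\Delta/8\le p\Delta/4$. This gives $\mathbb E\sum_c\bar f_cv_c\ge|I|/2$.

Let $\mu_c$ be the posterior mean of $v_c$, given the data and the learner's randomness. Then $\mathbb E\sum_c\bar f_c\mu_c\ge|I|/2$, and Cauchy–Schwarz gives
$$\mathbb E\sum_c\mu_c^2\ge|I|/4.\tag{5}$$

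**Each Outcome Reveals Little.** Call a transition *informative* if it goes from a site $i$, by a test $a$, to an outcome $(j,z)$. The probability that a step is informative with a given index $c=(i,a,j)$ does not depend on $v$. Only the law of $z$ does. So the posterior remains a product law, and only informative transitions change it.

Given the past and $c$, the sign $z$ has probability $(1+z\Delta\mu_c)/2$, and $\mu_c$ becomes $(\mu_c+z\Delta)/(1+z\Delta\mu_c)$. The expected increase of $\mu_c^2$ is
$$\frac{\Delta^2(1-\mu_c^2)^2}{1-\Delta^2\mu_c^2}\le\Delta^2.$$
By (5), the expected number of informative transitions is at least $|I|/(4\Delta^2)=\Omega(S^2A/\epsilon^2)$.

Outcomes are absorbing, so each episode has at most one informative transition. Each sample is informative with conditional probability at most $1/h\le2/H$. Both bounds follow. ∎

## Appendix D: Proof of Proposition 3

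Assume $T\ge16S^2A$, since otherwise the bound is trivial. Run the algorithm of Theorem 1 with $\epsilon^2=\sqrt{S^2A/T}$ and $\delta=1/T$. This uses $\tilde O(\sqrt{S^2AT})$ episodes, each with regret at most one.

Afterwards, keep adding samples to the data of the attempt that returned. Lemma 3 still applies, because $T\le1/\zeta$. The event that no attempt returns or some snapshot is not good has probability at most $\delta$, and adds at most one to the expected regret. Below we consider only episodes whose preceding snapshots are all good.

**The Policy.** Let $Z$ be the set of open states at the time of return. By Lemmas 5(c), 1(a) and 7, any policy acts in $Z$ within $H$ steps with true probability at most $2U_H\le\epsilon^2$. Write $Q^Z$ for the kernel $Q$ with the states of $Z$ made absorbing. Then $D_H(P,P^Z)\le\epsilon^2$.

Pairs at states outside $Z$ are mature, and they stay mature as counts grow. At the start of each later episode, take the current $g$ outside $Z$ and the value $1$ on $Z$. By Lemma 4(b), this function links $P^Z$ and $\hat P^Z$. Let $G_H$ be its product along the path, and put
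$$\hat\varphi(\pi)=1-\mathbb E^\pi_{\hat P^Z}G_H,\qquad\varphi(\pi)=1-\mathbb E^\pi_{P^Z}G_H.$$

Given the announced objective $\kappa$, play a deterministic policy $\pi$ that maximizes $V^\pi_{\hat P^Z,\kappa}+\sqrt{2\hat\varphi(\pi)}$. Some optimal policy for $P$ is deterministic. So by Lemma 1(b), the regret of this episode is at most $2\epsilon^2+2\sqrt{2\hat\varphi(\pi)}$. Lemma 1(a) gives $\hat\varphi\le2\varphi$, so the regret is at most
$$2\epsilon^2+4\sqrt{\varphi(\pi)}.$$

**Summing Over Episodes.** Raise alarms by the rule of Section 4.2, but do not react to them. Then $\varphi(\pi)$ is at most the probability of an alarm before the agent first acts in $Z$. The first such alarm occurs at a mature pair under a good snapshot.

By (3), the samples of a pair with indices in $[n,2n)$ raise at most $3\beta$ alarms under good snapshots, in expectation. Maturity and (G3) restrict $n$ to the $O(\log B)$ powers of two with $2^{-13}\le\theta_xn\le2B$. So the expected sum of $\varphi(\pi)$ over all episodes is $O(SA\beta\log B)=\tilde O(S^2A)$.

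By Cauchy–Schwarz, these episodes have total expected regret at most $2T\epsilon^2+\tilde O(\sqrt{S^2AT})=\tilde O(\sqrt{S^2AT})$. ∎
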